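# The Sharp Range for Combining the Two Search Directions of Contraction Methods for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projection-contraction methods come in pairs: two search directions $d_1,d_2$ share one predictor and one step size. He, Wang and Yang showed that $d_2$ has the larger guaranteed progress. We determine how far this improvement extends along the line $d_1+\lambda(d_2-d_1)$. Near a solution on a polyhedron, their guarantee holds for all $\lambda\ge0$ and is nondecreasing in $\lambda$. Nevertheless, for every relaxation factor $\gamma\in(0,2)$, the Euclidean method converges on all solvable monotone Lipschitz problems if and only if $0\le\lambda\le1$. For each $\lambda>1$ it fails on an open set of starting points and strongly monotone linear complementarity problems in four variables. This holds for the linear form of the method, and for the nonlinear form with a constant prediction step that passes the usual acceptance test. For affine problems with unit prediction step, strong monotonicity modulus $\mu\to0$ and matrix norm at most a fixed $L>\sqrt{2/\gamma-1}$, the range of convergence ends at $1+\Theta(\sqrt\mu)$.

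*Mathematics subject classification:* 65K10, 90C25, 90C33.

*Key words:* Monotone variational inequalities, Contraction methods, Search directions, Counterexamples.

## 1. Introduction

Given a nonempty closed convex set $\Omega\subset\mathbb R^n$ and a mapping $F$, the variational inequality $\mathrm{VI}(\Omega,F)$ asks for $u^*\in\Omega$ with

$$(u-u^*)^TF(u^*)\ge0,\qquad\forall\,u\in\Omega. \tag{1.1}$$

For $\Omega=\mathbb R^n_+$ and $F(u)=Mu+q$ this is the linear complementarity problem (LCP). We assume that a solution exists, that $F$ is Lipschitz continuous on $\Omega$, and that

$$(u-v)^T(F(u)-F(v))\ge\mu\|u-v\|^2,\qquad\forall\,u,v\in\Omega,$$

for some $\mu\ge0$. If $\mu>0$, then $F$ is strongly monotone with modulus $\mu$.

The projection-contraction methods of He [5, 6], Solodov and Tseng [11] and Sun [12] compute a predictor $\tilde u=P_\Omega[u-\beta F(u)]$. They then move $u$ along a direction built from $u$ and $\tilde u$. Two directions, $d_1$ and $d_2$, can be used with the same step size and at the same cost. Following the comparison in [10], He, Wang and Yang [9] bounded the progress of both from below and proved that the bound for $d_2$ is at least that for $d_1$. The framework was developed further in [8], and $O(1/t)$ rates were obtained in [1, 2]. The use of convex combinations of the two directions belongs to this line of work, and we claim no novelty for it.

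Since passing from $d_1$ to $d_2$ improves the bound at no cost, it is natural to go further and use

$$d(\lambda)=d_1+\lambda(d_2-d_1) \tag{1.2}$$

with $\lambda>1$. We know of no earlier convergence theorem or counterexample for this range. A local analysis encourages the attempt. On a strongly monotone LCP the method converges locally for every $\lambda\ge0$, and the bound of [9] is nondecreasing in $\lambda$ (Theorem 3.1).

The purpose of this paper is to show that the improvement nevertheless ends exactly at $d_2$. What fails beyond $d_2$ is convergence itself, and not only the contraction inequality. We keep $\beta$ constant, absorb it into $F$, and prove the following for every relaxation factor $\gamma\in(0,2)$.

- Under the step conditions of [9], the Euclidean method converges on all problems if and only if $0\le\lambda\le1$. For $\lambda>1$ it fails on an open set of strongly monotone LCPs in $\mathbb R^4$ and starting points.
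- The failure persists under an additional bound $\|M\|\le L$ whenever $\gamma(1+L^2)>2$. For a suitable non-Euclidean correction norm, it persists for every $L>0$.
- In the Euclidean norm, for affine problems on general convex sets with such a bound $L$, the possible excess of $\lambda$ over $1$ has exact order $\sqrt\mu$.

The examples use a small oscillation that the step-size rule holds at its stability threshold. Such behavior is known for Runge-Kutta step-size control [4] and, under the name "edge of stability", for gradient descent [3]. Here the oscillation makes the iterates adhere to the boundary of $\Omega$.

Section 2 recalls the two directions. Section 3 introduces the methods based on (1.2) and gives sufficient conditions for convergence. Section 4 constructs the examples. Section 5 applies them to complementarity problems and to strongly monotone problems, and Section 6 concludes.

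## 2. Preliminaries

For a symmetric positive definite matrix $G$, write $\|u\|_G^2=u^TGu$ and $\operatorname{cond}G=\|G\|\,\|G^{-1}\|$. The projection $P_{\Omega,G}$ in this norm satisfies

$$(v-P_{\Omega,G}(v))^TG\,(w-P_{\Omega,G}(v))\le0,\qquad\forall\,w\in\Omega. \tag{2.1}$$

We write $P_\Omega$ when $G=I$. For $u\in\Omega$, put

$$\tilde u=P_\Omega[u-F(u)],\qquad e=u-\tilde u,\qquad z=e-F(u). \tag{2.2}$$

The residual $e$ depends continuously on $u$ and vanishes exactly at the solutions. By (2.1),

$$z^T(w-\tilde u)\le0,\qquad\forall\,w\in\Omega. \tag{2.3}$$

We treat both pairs of methods in [9, Section 5].

**Form L** (Algorithms 5.1 and 5.2 of [9]). For $F(u)=Mu+q$, let

$$d_1=(I+M^T)e,\qquad d_2=M^Te+F(u),\qquad\varphi=\|e\|^2 .$$

**Form N** (Algorithms 5.3 and 5.4 of [9]). Let

$$d_1=e-F(u)+F(\tilde u),\qquad d_2=F(\tilde u),\qquad\varphi=e^Td_1 .$$

This form requires, for a fixed $\nu\in(0,1)$, the acceptance test

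$$r(u):=\frac{\|F(u)-F(\tilde u)\|}{\|e\|}\le\nu. \tag{2.4}$$

In both forms,

$$d_1-d_2=z,\qquad\varphi\ge(1-\nu)\|e\|^2,\qquad\varphi\ge\tau\|d_1\|^2. \tag{2.5}$$

Here $\tau=\|I+M\|^{-2}$ in Form L. In Form N we take $\tau=1/2$, since $2\varphi-\|d_1\|^2=(1-r(u)^2)\|e\|^2$.

**Lemma 2.1.** *Let $u^*$ be a solution and $\Delta=(\tilde u-u^*)^Td_2+e^Td_1-\varphi$. Then $\Delta\ge\mu\|u-u^*\|^2$ in Form L, and $\Delta\ge\mu\|\tilde u-u^*\|^2$ in Form N.*

*Proof.* In Form L, expansion gives
$$\Delta=(\tilde u-u^*)^TF(u^*)+(u-u^*)^TM(u-u^*).$$
In Form N, $\Delta=(\tilde u-u^*)^TF(\tilde u)$. Both claims follow from (1.1) and monotonicity. □

## 3. A Line of Search Directions

By (2.5), $d(\lambda)=d_1-\lambda z$.

**Algorithm 3.1.** *Given $\gamma\in(0,2)$, $G$, $\lambda$ and a point $u\in\Omega$ that is not a solution, the next iterate is*

$$u^+=P_{\Omega,G}\big[u-\alpha G^{-1}d(\lambda)\big],\qquad\alpha=\frac{\gamma\varphi}{d_1^TG^{-1}d_1}. \tag{3.1}$$

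The two classes of [9] are $\lambda=0$ and $\lambda=1$. A run of Form N is called *admissible* if (2.4) holds at every iteration. Every run of Form L is admissible.

Fix a solution $u^*$. Put $\bar u=u-\alpha G^{-1}d_1$ and $v=u^+-\bar u$, and define

$$\Pi=\|u-u^*\|_G^2-\|u^+-u^*\|_G^2,\qquad Q(\lambda)=(2-\gamma)\alpha\varphi+\|v\|_G^2 .$$

The lower bounds on the progress $\Pi$ that are compared in [9] are $Q(0)$ and $Q(1)$.

**Lemma 3.1.** *Let $\lambda\ge0$ and $Z=z^T(\tilde u-u^*)$. Then $Z\ge0$ and*

$$\Pi=Q(\lambda)+2\alpha\Delta+2\big[\alpha Z-v^TG(u^+-u^*)\big], \tag{3.2}$$

$$v^TG(u^+-u^*)\le\lambda\alpha Z,\qquad v^TG(u^+-\tilde u)\le0. \tag{3.3}$$

*Proof.* The sign of $Z$ follows from (2.3). Since $(u-u^*)^Td_1=\varphi+\Delta+Z$, we have

$$\|u-u^*\|_G^2-\|\bar u-u^*\|_G^2=(2-\gamma)\alpha\varphi+2\alpha(\Delta+Z).$$

Adding the identity $\|\bar u-u^*\|_G^2-\|u^+-u^*\|_G^2=\|v\|_G^2-2v^TG(u^+-u^*)$ gives (3.2).

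Next, $u^+=P_{\Omega,G}[\bar u+\lambda\alpha G^{-1}z]$. For $w\in\Omega$, (2.1) and (2.3) therefore give

$$v^TG(u^+-w)\le\lambda\alpha z^T(u^+-w)\le\lambda\alpha z^T(\tilde u-w).$$

Take $w=u^*$ and $w=\tilde u$. □

**Theorem 3.1.** *Consider an admissible step with $\lambda\ge0$.*

(a) *$Q(\lambda)$ is nondecreasing in $\lambda$.*

(b) *If $\lambda\le1$, then $\Pi\ge Q(\lambda)$. If $\Omega$ is a polyhedron, this holds for all $\lambda\ge0$ when $u$ lies in a neighborhood of $u^*$ that is independent of $\lambda$.*

(c) *If $\lambda>1$ and*

$$(1-1/\lambda)^2\operatorname{cond}G\le2\gamma\tau\mu, \tag{3.4}$$

*then $\Pi\ge(2-\gamma)\alpha\varphi$.*

*Proof.* (a) The point $u^+=u^+(\lambda)$ minimizes $\frac12\|w-\bar u\|_G^2-\lambda\alpha z^Tw$ over $w\in\Omega$. Let $\lambda'>\lambda$. Adding the two minimality inequalities gives $z^Tu^+(\lambda')\ge z^Tu^+(\lambda)$. Minimality of $u^+(\lambda)$ then gives $\|u^+(\lambda)-\bar u\|_G\le\|u^+(\lambda')-\bar u\|_G$.

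(b) By (3.3), the bracket in (3.2) is at least $(1-\lambda)\alpha Z$. This proves the first claim. On a polyhedron, if $u$ is near $u^*$, then so is $\tilde u$, and every constraint active at $\tilde u$ is active at $u^*$. By (2.3), $z$ is a combination of the normals of these constraints. Hence $Z=0$.

(c) Put $\kappa=1-1/\lambda$. By (3.3), the bracket is at least $-\kappa v^TG(w-u^*)$, both for $w=u^+$ and for $w=\tilde u$. Completing the square in $v$ yields

$$\Pi\ge(2-\gamma)\alpha\varphi+2\alpha\Delta-\kappa^2\|w-u^*\|_G^2 .$$

Since $\alpha\ge\gamma\tau/\|G^{-1}\|$, condition (3.4) implies $2\alpha\mu\|\cdot\|^2\ge\kappa^2\|\cdot\|_G^2$. In Form N, take $w=\tilde u$ and use Lemma 2.1. In Form L, the choice $w=u^+$ gives $\Pi\ge(2-\gamma)\alpha\varphi+\kappa^2\Pi$, and $\kappa<1$. □

**Remark 3.1.** If $0\le\lambda\le1$, or if (c) applies, then $\Pi$ is at least a fixed positive multiple of $\|e\|^2$ for every solution $u^*$. Thus an admissible run is bounded and $e^k\to0$. Every cluster point is a solution, and the distance to it is nonincreasing, so the run converges. On a polyhedron with a unique solution, the same argument gives local convergence for every $\lambda\ge0$.

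## 4. The Main Results

We first describe the construction informally. The iterate has a slowly rotating component $x$, of size about $1$ and speed of order $\varepsilon$, and a rapidly rotating component $y$ of order $\varepsilon$. The common step size keeps $y$ from decaying. In the $y$-plane the unprojected predictor swings farther out than the iterate does. Consequently there is a thin layer along $\partial\Omega$ in which the first projection acts and the second does not. In this layer the term $(\lambda-1)z$ pushes $x$ outward by an amount of order $(\lambda-1)\varepsilon$, whereas the contraction has order $\varepsilon^2$.

Fix $\gamma\in(0,2)$, $\bar\delta>0$, $\chi\ge1$ and $\omega>0$. Put $B=\chi(1+\omega^2)$ and assume that

$$2<\gamma B<4,\qquad\arctan\omega\notin\pi\mathbb Q. \tag{4.1}$$

Define positive numbers $\sigma_0,\rho,r_0$ by

$$\sigma_0=\frac{\gamma B-2}{(2-\gamma)B},\qquad\rho=\frac{\sqrt{\sigma_0}}{\omega},\qquad r_0^2=\frac{\omega^2\sigma_0}{1+\sigma_0}=\frac{\omega^2(\gamma B-2)}{2(B-1)}. \tag{4.2}$$

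Fix also an open interval $J$ containing $r_0$.

Identify $\mathbb R^4$ with $\mathbb C^2$ and write $u=(x,y)$. For small $\eta,\varepsilon>0$, let

$$M_0(x,y)=(-\mathrm i\varepsilon x,\,-\mathrm i\omega y),\qquad G(x,y)=(x,\,y/\chi).$$

Then $M_0$ is skew-symmetric and $\operatorname{cond}G=\chi$. We consider any mapping

$$F(u)=Mu+q,\qquad\|M-M_0\|\le2\varepsilon^2,\quad\|q\|\le\varepsilon^2, \tag{4.3}$$

on the set $\Omega=\{(x,y):g(x+\eta y)\le0\}$, where

$$g(s)=|s|-1\quad\text{(disc case)}\qquad\text{or}\qquad g(s)=\operatorname{Re}s-1\quad\text{(half-plane case)}.$$

In both cases $g$ is convex and $1$-Lipschitz. Let $N(s)=g(s)\nabla g(s)$ if $g(s)>0$, and $N(s)=0$ otherwise. The displacement of least $G$-norm that changes $x+\eta y$ by $s$ is $(s,\chi\eta s)/(1+\chi\eta^2)$, and its norm is proportional to $|s|$. Therefore

$$P_{\Omega,G}(x,y)=(x,y)-(1,\chi\eta)\,\frac{N(x+\eta y)}{1+\chi\eta^2}. \tag{4.4}$$

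The same formula with $\chi$ replaced by $1$ gives $P_\Omega$.

We allow $\lambda$ to change arbitrarily between iterations, subject to

$$0<\delta\le\lambda-1\le\bar\delta. \tag{4.5}$$

Write $y=\varepsilon Y$. We shall see that $Y$ approximately follows the map

$$\Phi(Y)=\big[1+\mathrm i\chi\omega(1+\mathrm i\omega)A(\omega^2|Y|^2)\big]Y,\qquad A(\sigma)=\frac{\gamma(1+\sigma)}{1+B\sigma}.$$

Put $h=\rho(\sqrt{1+\omega^2}-1)/5$.

**Lemma 4.1.** *There is an integer $m\ge1$ such that, for every sufficiently small $h'\in(0,h]$, some $\xi>0$ has the following property. Let a finite or infinite sequence satisfy $\big||Y_0|-\rho\big|\le h'$ and $|Y_{k+1}-\Phi(Y_k)|\le\xi$. Then $\big||Y_k|-\rho\big|\le h'$ for all $k$. Moreover, for each $p\in\mathbb C$ with $|p|=1$, any $m$ consecutive terms include one with*

$$\operatorname{Re}\big(\bar p(1+\mathrm i\omega)Y_k\big)\ge\rho+4h. \tag{4.6}$$

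*Proof.* With $\sigma=\omega^2|Y|^2$, we have $\omega^2|\Phi(Y)|^2=S(\sigma)$, where

$$S(\sigma)=\sigma\big[1+\chi\omega^2A(\sigma)(BA(\sigma)-2)\big].$$

Since $A(\sigma_0)=2/B$, we get $S(\sigma_0)=\sigma_0$ and

$$S'(\sigma_0)=1+2\chi\omega^2\sigma_0A'(\sigma_0)=1-2(2-\gamma)\cdot\frac{\chi\omega^2}{B-1}\cdot\Big(1-\frac2{\gamma B}\Big).$$

The three factors lie in $(0,4)$, $(0,1]$ and $(0,1/2)$ respectively, so $|S'(\sigma_0)|<1$. Hence, for some $\kappa'<1$,
$$\big||\Phi(Y)|-\rho\big|\le\kappa'\big||Y|-\rho\big|$$
near the circle $|Y|=\rho$. The first claim holds when $\xi\le(1-\kappa')h'$.

On this circle, $\Phi$ is multiplication by $(1+\mathrm i\omega)/(1-\mathrm i\omega)$, which is an irrational rotation by (4.1). Also $|(1+\mathrm i\omega)Y|=\rho+5h$ there. So there is an $m$, independent of $p$ and of the initial phase, such that any $m$ consecutive points of an exact orbit on the circle include one for which the left side of (4.6) exceeds $\rho+9h/2$. As $h',\xi\to0$, any $m$ consecutive terms of our sequence become uniformly close to such an orbit, because $\Phi$ is uniformly continuous on bounded sets. This proves (4.6). □

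Fix $h'$ and $\xi$ as in the lemma. We take $h'$ so small that $\omega\sqrt{\sigma/(1+\sigma)}\in J$ whenever $\sigma=\omega^2|Y|^2$ and $\big||Y|-\rho\big|\le h'$. Call $u=(x,\varepsilon Y)$ *regular* if

$$u\in\Omega,\qquad\big||Y|-\rho\big|\le h',\qquad\big||x|-1\big|\le\eta.$$

The first two conditions alone imply

$$g(x)\le(\rho+h)\eta\varepsilon. \tag{4.7}$$

From now on $\varepsilon\le\eta^2$, and constants in $O(\cdot)$ depend only on $\gamma,\chi,\omega,\bar\delta$. The number $\eta$ is sufficiently small in terms of these four parameters and $J$. In particular, it does not depend on $\delta$ or $\varepsilon$.

Let $\zeta$ be the value of the linear form $x+\eta y$ at $u-F(u)$, and let $(\hat x,\hat y)=u-\alpha G^{-1}d(\lambda)$. By (4.4),

$$z=(a,\eta a),\quad a=\frac{N(\zeta)}{1+\eta^2},\qquad u^+=(\hat x-b,\ \hat y-\chi\eta b),\quad b=\frac{N(\hat x+\eta\hat y)}{1+\chi\eta^2}.$$

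**Lemma 4.2.** *At a regular point, in either form, $\|e\|\ge\varepsilon/2$, $\|e\|=O(\varepsilon)$, $r(u)\in J$ and $\gamma/(2B)\le\alpha\le2$. Furthermore,*

$$\zeta=(1+\mathrm i\varepsilon)x+\eta\varepsilon(1+\mathrm i\omega)Y+O(\varepsilon^2), \tag{4.8}$$

$$\hat x=(1+\mathrm i\alpha\varepsilon)x+\alpha(\lambda-1)a+O(\varepsilon^2), \tag{4.9}$$

$$|Y^+-\Phi(Y)|\le\xi,\qquad|x^+-x|\le3\varepsilon,\qquad\frac{\gamma\varepsilon}{4B}\le\arg\frac{x^+}{x}\le3\varepsilon, \tag{4.10}$$

$$b\ne0\ \Longrightarrow\ g(x^+)\ge-(\rho+h)\eta\varepsilon. \tag{4.11}$$

*Proof.* We first show that

$$g((1+\mathrm is)x)\le O(\sqrt\eta\,\varepsilon)\qquad\text{for }0\le s\le2\varepsilon. \tag{4.12}$$

In the disc case the left side is at most $g(x)+O(\varepsilon^2)$, and (4.7) applies. In the half-plane case it equals $g(x)-s\operatorname{Im}x$. If this is positive, then $\operatorname{Re}x\ge1-4\varepsilon$. Together with $|x|\le1+\eta$, this gives $|\operatorname{Im}x|=O(\sqrt\eta)$, and (4.12) follows from (4.7).

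Since $F(u)=M_0u+O(\varepsilon^2)$, (4.8) holds. By (4.12), $a=O(\sqrt\eta\,\varepsilon)$. The components of $e=F(u)+z$ are

$$e_x=-\mathrm i\varepsilon x+a+O(\varepsilon^2),\qquad e_y=-\mathrm i\omega\varepsilon Y+O(\eta\varepsilon).$$

In particular $|e_x|=\varepsilon(1+O(\sqrt\eta))$. Because $M_0^T=-M_0$, both forms give

$$d_1=\big((1+\mathrm i\varepsilon)e_x,\ (1+\mathrm i\omega)e_y\big)+O(\varepsilon^3),\qquad\varphi=(1+O(\varepsilon^2))\|e\|^2.$$

With $\sigma=\omega^2|Y|^2$, it follows that

$$\alpha=A(\sigma)+O(\sqrt\eta),\qquad r(u)^2=\frac{\omega^2\sigma}{1+\sigma}+O(\sqrt\eta).$$

As $\gamma/B\le A\le\gamma$, the claims about $e$, $r(u)$ and $\alpha$ follow.

Substitution in $d(\lambda)=d_1-\lambda z$ gives (4.9) and $\hat y=\varepsilon(\Phi(Y)+O(\sqrt\eta))$. A second use of (4.12) gives $b=O(\sqrt\eta\,\varepsilon)$. Hence

$$Y^+=\Phi(Y)+O(\sqrt\eta),\qquad x^+=x\big(1+\mathrm i\alpha\varepsilon+O(\sqrt\eta\,\varepsilon)\big),$$

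which proves (4.10). Finally, $b\ne0$ implies $g(x^++\eta y^+)=0$, and $|Y^+|\le\rho+h$ by Lemma 4.1. This proves (4.11). □

We measure how far $x$ has moved away from the boundary by

$$H=\max\Big\{0,\ -\frac{g(x)}{\eta\varepsilon}-\rho-h\Big\}.$$

Put $\psi=0$ in the disc case and $\psi=\operatorname{Im}x$ in the half-plane case. A subscript $k$ denotes the value of a quantity at the iterate $u^k$.

**Lemma 4.3.** *There is $c_1>0$, depending only on $\gamma,\chi,\omega,\bar\delta$, with the following property. Let $\varepsilon\le\psi^*:=c_1\delta\eta$. If $H_j=0$, and the iterates $u^j,\dots,u^{k-1}$ are regular and satisfy $\psi\le\psi^*$, then $H_k\le h$.*

*Proof.* Consider one of these steps and put $p=\nabla g(x)$. Then $|p|=1$ and $\operatorname{Re}(\bar p\,\mathrm ix)=-\psi$. Since $a$ is a nonnegative multiple of $\nabla g(\zeta)=p+O(\varepsilon)$, we have $\operatorname{Re}(\bar pa)\ge|a|/2$. Also $2|a|\ge g(\zeta)$.

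Apply the convexity inequality $g(x+s)\ge g(x)+\operatorname{Re}(\bar ps)$ to (4.8) and (4.9). With $E=C\psi^*/\eta=Cc_1\delta$, where $C$ depends only on $\gamma,\chi,\omega,\bar\delta$, we obtain

$$\frac{2|a|}{\eta\varepsilon}\ge\operatorname{Re}\big(\bar p(1+\mathrm i\omega)Y\big)-\rho-h-H-E, \tag{4.13}$$

$$H^+\le\max\Big\{0,\ H+E-\frac{\gamma\delta}{4B}\cdot\frac{|a|}{\eta\varepsilon}\Big\}. \tag{4.14}$$

For (4.14) we used that $x^+=\hat x$ if $b=0$, while $H^+=0$ by (4.11) if $b\ne0$. Choose $c_1$ so that $mCc_1\le\min\{h/\bar\delta,\ \gamma h/(8B)\}$. Then

$$mE\le h,\qquad mE\le\frac{\gamma\delta h}{8B}.$$

Let $j'\in[j,k]$ be the last index with $H_{j'}=0$, and suppose that $k-j'\ge m$. Over the $m$ iterates starting at $j'$, the vector $p$ changes by $O(\varepsilon)$. By Lemma 4.1, one of them, say $u^l$, satisfies
$$\operatorname{Re}(\bar p_l(1+\mathrm i\omega)Y_l)\ge\rho+3h.$$
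By (4.14), $H_l+E\le mE$. Now (4.13) gives $|a_l|\ge h\eta\varepsilon/2$, and (4.14) gives $H_{l+1}=0$. This contradicts the choice of $j'$. Thus $k-j'<m$, and $H_k\le mE\le h$. □

The starting points are taken from the open set

$$U=\big\{(x,\varepsilon Y):\ g(x+\eta\varepsilon Y)<0,\ \ \big||Y|-\rho\big|<h',\ \ g(x)>-\rho\eta\varepsilon,\ \ 0<\arg x<\varepsilon\big\}.$$

It is nonempty, since it contains $(\exp(\mathrm is),-\varepsilon\rho)$ for small $s>0$.

**Theorem 4.1.** *Assume (4.1). There are $\eta,c>0$, depending only on $\gamma,\chi,\omega,\bar\delta$ and $J$, with the following property. Let $0<\varepsilon\le c\delta$ in the disc case, or $0<\varepsilon\le c\delta^2$ in the half-plane case. For every $F$ as in (4.3), every run of either form that starts in $U$ and obeys (4.5) satisfies*

$$\tfrac12\le\|u^k\|\le2,\qquad\|\tilde u^k\|\le2,\qquad\|e^k\|\ge\varepsilon/2,\qquad r(u^k)\in J\qquad\text{for all }k.$$

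*Proof.* Fix $\eta$ small. Then choose $c$ so that $\varepsilon\le\min\{\eta^2,\psi^*\}$. By Lemma 4.2, it suffices to show that all iterates are regular.

Every $u^0\in U$ is regular by (4.7), and $H_0=0$. Suppose that $u^0,\dots,u^{k-1}$ are regular. Then $u^k\in\Omega$, and $\big||Y_k|-\rho\big|\le h'$ by Lemma 4.1. Thus (4.7) holds at all indices up to $k$. It remains to prove that $\big||x_k|-1\big|\le\eta$.

*The disc case.* Lemma 4.3 gives $H_k\le h$. Together with (4.7), this yields
$$\big||x_k|-1\big|\le(\rho+2h)\eta\varepsilon\le\eta.$$

*The half-plane case.* Here $a$ and $b$ are nonnegative real numbers, and $\operatorname{Re}x_l\le1+O(\varepsilon)$ for $l\le k$. Each regular step has the following properties.

1. If $a>0$, then $\operatorname{Re}x\ge1-O(\varepsilon)$ and $\operatorname{Im}x\le O(\eta)$. Indeed, $0<g(\zeta)=g(x)-\varepsilon\operatorname{Im}x+O(\eta\varepsilon)$, and (4.7) holds.
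2. If $a=0$, then $|x^+|\le|x|+O(\varepsilon^2)$. Indeed, $b>0$ implies $\operatorname{Re}x^+>0$ by (4.11), so always $|x^+|\le|\hat x|$. Now use (4.9).
3. If $H^+>0$, then $|x^+|\ge|x|-O(\varepsilon^2)$. Indeed, $b=0$ by (4.11), and $a\operatorname{Re}x\ge0$ by property 1. Take the component of (4.9) along $x$.

Choose arguments $\theta_l$ of $x_l$ with $0<\theta_0<\varepsilon$ and increments as in (4.10). They increase, and one revolution takes $O(1/\varepsilon)$ steps.

*Upper bound.* Let $j_0$ be the first index of the revolution containing $k$. After subtracting a multiple of $2\pi$, we have $0\le\theta_{j_0}\le3\varepsilon$ and $\theta_{j_0}\le\theta_k<2\pi$. By (4.7), $|x_{j_0}|\le1+O(\varepsilon)$. Let $j_1$ be the first index in $[j_0,k)$ with $a_{j_1}>0$ and $\theta_{j_1}>\pi$. If there is none, put $j_1=k$.

If $j_0\le l<j_1$ and $a_l>0$, then property 1 gives $0\le\operatorname{Im}x_l\le O(\eta)$ and $\operatorname{Re}x_l=1+O(\varepsilon)$. Hence $|x_{l+1}|\le1+O(\eta^2)$. By property 2, the remaining steps in this range add at most $O(\varepsilon)$ in total. Thus $|x_{j_1}|\le1+O(\eta^2)$.

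If $j_1<k$, then property 1 gives $3\pi/2<\theta_{j_1}<\theta_k<2\pi$ and

$$|x_k|=\frac{\operatorname{Re}x_k}{\cos\theta_k}\le\frac{1+O(\varepsilon)}{\cos\theta_{j_1}}=\frac{(1+O(\varepsilon))\,|x_{j_1}|}{\operatorname{Re}x_{j_1}}\le1+O(\eta^2).$$

In either event $|x_k|\le1+\eta$.

*Lower bound.* Put $\bar\theta=\psi^*/2$. Since $\varepsilon\le c\delta^2$ and $\eta$ is fixed, a smaller $c$ makes $\varepsilon/\bar\theta^2$ as small as we wish. Call $l$ an *entry* if $H_l=0$ and the principal argument of $x_l$ is at most $\bar\theta$. The index $0$ is an entry.

Now let $j_0\le k$ be the last entry, and normalize the arguments so that $-\pi/2<\theta_{j_0}\le\bar\theta$. Let $j_1$ be the first index in $[j_0,k]$ with $\theta_{j_1}>\bar\theta$, or $j_1=k$ if there is none. For $j_0\le l<j_1$ we have $\operatorname{Im}x_l\le\psi^*$. Lemma 4.3 therefore gives

$$\operatorname{Re}x_{j_1}\ge1-(\rho+2h)\eta\varepsilon\ge1-\eta.$$

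If $j_1=k$, we are done. Otherwise the inequality

$$|x_l|\ge\frac{1-(\rho+2h)\eta\varepsilon}{\cos\bar\theta}\ge1+\frac{\bar\theta^2}{2}-O(\varepsilon)$$

holds at $l=j_1$. It also holds at every later $l\le k$ with $H_l=0$, since such an $l$ is not an entry. By property 3, the other steps lose at most $O(\varepsilon)$ during one revolution. Consequently,

$$|x_l|\ge1+\bar\theta^2/4\qquad\text{whenever }j_1\le l\le k\text{ and }\theta_l\le2\pi.$$

If $\theta_k>2\pi$, the last such $l$ has $\theta_l\ge2\pi-3\varepsilon$, and hence $\operatorname{Re}x_l\ge1$. It is then an entry later than $j_0$, a contradiction. So $\theta_k\le2\pi$ and $|x_k|\ge1$. This completes the induction. □

## 5. Applications to the Existing Methods

### 5.1. Linear complementarity problems

**Theorem 5.1.** *Let $\gamma\in(0,2)$, $0\le\nu'<\nu<1$ and $1<\lambda_1\le\lambda_2$.*

(a) *Let $G=I$ and $\Omega=\mathbb R^4_+$. There is a nonempty open set of triples $(M,q,u^0)$, with $M+M^T$ positive definite and $u^0>0$, that has the following property. Both forms of Algorithm 3.1, with any sequence of coefficients $\lambda\in[\lambda_1,\lambda_2]$, produce bounded iterates such that*

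$$\inf_k\|e^k\|>0\qquad\text{and}\qquad\nu'<r(u^k)<\nu\quad\text{for all }k.$$

*In particular, the runs are admissible and no cluster point is a solution.*

(b) *Let $\nu'=0$, and let $L>0$ and $\bar\chi\ge1$ satisfy $\gamma\bar\chi(1+L^2)>2$. Then the same conclusion holds with $\|M\|<L$, for some $G$ with $\operatorname{cond}G\le\bar\chi$. If $\bar\chi=1$, then $G=I$.*

*Proof.* Take $J=(\nu',\nu)$, $\delta=\lambda_1-1$ and $\bar\delta=\lambda_2-1$.

For (a), put $\chi=1$, so that $r_0^2=\gamma B/2-1$ by (4.2). Choose $r_0\in J$ and define $\omega>0$ by $1+\omega^2=2(1+r_0^2)/\gamma$. Then $2<\gamma B<4$.

For (b), choose $\chi\in[1,\bar\chi]$ and $\omega\in(0,L)$ with $2<\gamma B<2+2\nu^2$. Then $0<r_0^2\le\gamma B/2-1<\nu^2$.

In both cases, an arbitrarily small change of $\omega$ ensures (4.1). Apply the half-plane case of Theorem 4.1 to the open set of triples given by

$$\|M-M_0-\varepsilon^2I\|<\varepsilon^2/2,\qquad\|q\|<\varepsilon^2,\qquad u^0\in U.$$

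These mappings are strongly monotone. In (b), they satisfy $\|M\|<L$ if $\varepsilon$ is small.

It remains to replace the half-space by an orthant. Algorithm 3.1 is invariant under rigid changes of coordinates. Choose such a change with first coordinate
$$\frac{1-\operatorname{Re}(x+\eta y)}{\sqrt{1+\eta^2}},$$
and with the other three coordinates equal to $3$ at the old origin. Then $\Omega$ becomes the set on which the first coordinate is nonnegative. All $u^k$ and $\tilde u^k$ lie within distance $2$ of the old origin, so they belong to $\mathbb R^4_+\subset\Omega$. A nearest point of $\Omega$ that lies in $\mathbb R^4_+$ is also the nearest point of $\mathbb R^4_+$, in either norm. Hence the runs are unchanged when $\Omega$ is replaced by $\mathbb R^4_+$. □

**Corollary 5.1.** *Fix $\gamma\in(0,2)$, $\nu\in(0,1)$, $\lambda\in\mathbb R$, $G=I$ and either form. The following are equivalent.*

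1. *Every admissible run converges to a solution, on every solvable monotone Lipschitz problem to which the form applies.*
2. *This holds on every strongly monotone LCP in at most four variables.*
3. *$0\le\lambda\le1$.*

*Proof.* Remark 3.1 shows that 3 implies 1, and clearly 1 implies 2. Theorem 5.1 shows that 2 fails for $\lambda>1$.

For $\lambda<0$, take $\Omega=\mathbb R_+$ and $F(u)=\mu u+1$ with $\mu=\nu/2$. If $0<u\le1/(1-\mu)$, then $\tilde u=0$ and

$$d(\lambda)=(1\pm\mu)u+|\lambda|\big((1-\mu)u-1\big),$$

with the plus sign in Form L and the minus sign in Form N. This expression changes sign on the interval. Its zero is a fixed point of (3.1) and is not a solution. □

**Remark 5.1.** Self-adaptive rules such as that of [7] change $\beta$ only when $r(u)$ exceeds $\nu$ or falls below a lower threshold $\nu'$. In the examples of Theorem 5.1(a), such a rule never acts, so it does not restore convergence. For the values $\gamma=1.8$ and $\nu=0.9$ used in [9], part (b) gives Euclidean examples with $\|M\|<0.34$. In those examples, (2.4) holds at every point that is not a solution.

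### 5.2. Strongly monotone variational inequalities

Fix $\gamma$, $\nu$, $L$, $G=I$ and one of the two forms. Consider all affine problems, in any dimension and on any nonempty closed convex set, with $\|M\|\le L$ and strong monotonicity modulus $\mu$. Let $\Lambda(\mu)$ be the supremum of the numbers $\bar\lambda$ such that all admissible runs on these problems converge to the solution for every fixed $\lambda\in[0,\bar\lambda]$.

**Theorem 5.2.** *If $\gamma(1+L^2)>2$, there is $C=C(\gamma,\nu,L)$ such that, for all sufficiently small $\mu>0$,*

$$1+\frac{\sqrt{\gamma\mu}}{1+L}\ \le\ \Lambda(\mu)\ \le\ 1+C\sqrt\mu .$$

*The upper bound already holds for problems in $\mathbb R^4$.*

*Proof.* In both forms $2\tau\ge(1+L)^{-2}$, and $1-1/\lambda\le\lambda-1$. Thus (3.4) holds whenever $0<\lambda-1\le\sqrt{\gamma\mu}/(1+L)$. Remark 3.1 gives the lower bound.

For the upper bound, take $\chi=\bar\delta=1$ and $J=(0,\nu)$, and choose $\omega<L$ as in the proof of Theorem 5.1(b). Apply the disc case of Theorem 4.1 with

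$$\varepsilon=\sqrt\mu,\qquad M=M_0+\mu I,\qquad q=0,\qquad\lambda-1=\delta=\sqrt\mu/c.$$

For small $\mu$ we have $\delta\le1$ and $\|M\|\le L$. The unique solution is $0$, whereas the runs from $U$ are admissible and satisfy $\|u^k\|\ge1/2$. So we may take $C=1/c$. □

**Remark 5.2.** One could impose the stronger restriction $G=I$ and $\gamma(1+L^2)\le2$, which the methods of [9] do not require. Theorem 4.1 does not apply in that case, but the range of $\lambda$ is still bounded.

To see this, let $\Omega$ be the unit disc in $\mathbb C$, let $F(u)=-\mathrm i\varepsilon u$, and put $R=\sqrt{1+\varepsilon^2}$. For $|u|=1$ we have $\tilde u=(1+\mathrm i\varepsilon)u/R$, $z=(R-1)\tilde u$ and $\alpha=\gamma/R^2$. Hence

$$|u-\alpha d(\lambda)|^2=\Big(\frac1R+\alpha(\lambda-1)(R-1)\Big)^2+\varepsilon^2\Big(\alpha-\frac1R\Big)^2=1+\gamma(\lambda+\gamma-3)\varepsilon^2+O(\varepsilon^4).$$

If $\lambda>3-\gamma$ and $\varepsilon$ is sufficiently small, the iterates stay on the unit circle forever. We have not determined the exact range of $\lambda$ under this stronger restriction.

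## 6. Conclusions

Under the step conditions of [9], the two classes of contraction methods are the two endpoints of the interval on which the directions $d_1+\lambda(d_2-d_1)$ always give convergence in the Euclidean norm. This is so for every relaxation factor in $(0,2)$. On polyhedra the comparison of guaranteed progress continues locally beyond the second class, but global convergence already fails on an open set of strongly monotone LCPs in four variables. For affine problems on general convex sets with $\gamma(1+L^2)>2$, a modulus $\mu$ extends the interval by an amount of exact order $\sqrt\mu$.
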